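\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}

\let\epsilon\varepsilon
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DV}{\mathrm{DV}}
\newcommand{\Flux}{\mathrm{Flux}}
\newcommand{\Risk}{\mathfrak{M}}
\newcommand{\Iso}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Minimax Rates for Directed Total Variation]{Minimax Rates for Directed Total Variation on Arbitrary Graphs and Partial Orders}
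\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\theta$ be a signal on the $n$ vertices of a weighted directed graph, observed in Gaussian noise of level $\sigma$. The directed variation of $\theta$ is the weighted sum of its decreases along the arcs. Bounds on this quantity describe total variation denoising, nearly isotonic regression, and isotonic regression. We determine the minimax risk under such a bound on every directed graph, up to a factor $O(\log^3 n)$. It is given by a packing problem for disjointly supported functions, whose constraints are fluxes of divergence-free fields bounded by the weights. For isotonic regression with values in $[0,V]$ and $V\ge\sigma$, we remove the logarithms and give a combinatorial formula for the minimax risk on every finite partial order, up to universal constants. Further, in this regime isotonic least squares is always within a factor $O(\log n)$ of the minimax risk, and this factor cannot be improved. Finally, we deduce that the $L^2$ metric entropy of bounded monotone functions of two variables is of order $\epsilon^{-2}$, a case left open by Gao and Wellner.
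\end{abstract}

\maketitle

\section{Introduction}

Prior knowledge in a learning problem often has a direction. A response should grow with a dose, and a score should not fall when a favorable feature improves \cite{gupta}. Such knowledge can be recorded by a weight $w_{uv}\in[0,\infty]$ for each ordered pair of points of a set $P$ of size $n$, measuring how implausible a decrease from $u$ to $v$ is. We observe $y=\theta+\sigma\xi$, where $\xi$ is a standard Gaussian vector, and we know that $\theta$ belongs to
\[
K_w(V):=\{\theta\in\R^P:\DV_w(\theta)\le V\},\qquad \DV_w(\theta):=\sum_{u,v\in P}w_{uv}(\theta_u-\theta_v)^+ .
\]
We call $\DV_w$ the \textit{directed variation}. For symmetric weights, it is the total variation on a graph. For finite weights on an acyclic graph, it is the penalty of nearly isotonic regression \cite{minami,tht}. Infinite weights impose a partial order. If this order has a least and a greatest element, then one more arc, of weight $1$, from the greatest to the least gives the isotonic signals with range at most $V$.

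The minimax risk of these classes has been studied one family of graphs at a time. For symmetric weights, grids are treated in \cite{hr,swt} and trees of bounded degree in \cite{psst}. For isotonic regression, the chain is classical \cite{zhang}. In \cite{cgs,hwcs}, least squares is shown to be minimax on grids up to powers of $\log n$. In \cite{dz}, block estimators are shown to attain the exact rate on grids of dimension at least three, while a logarithmic gap remains in dimension two. The lower bounds in \cite{dz,hwcs} are built on antichains. In \cite{cg}, the estimator penalized by an asymmetric variation is identified with a symmetric one applied to shifted data, but this identity does not compare the minimax risks of the two classes. In \cite{neykov}, the minimax risk of any convex set is expressed through its local entropy, which leaves the task of computing that entropy. To our knowledge, two questions have remained open. Which feature of a general directed graph determines the minimax risk? Is isotonic least squares nearly optimal on every partial order, or only on special ones?

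In this paper, we answer these questions with three results: 1) a formula for every directed graph, up to logarithms, 2) a formula for every partial order, up to constants, and 3) a sharp comparison of least squares with the minimax risk. Write $\Risk$ for the minimax value of $\E\|\hat\theta-\theta\|^2$. We define
\begin{equation}\label{psi}
\Psi_w(V,\sigma):=\sup\sum_i\min\{\sigma^2,\|g_i\|^2\},
\end{equation}
where the supremum is over families of non-negative functions $g_i$ with pairwise disjoint supports such that $\sum_i\DV_\phi(g_i)\le V$ for every divergence-free $\phi$ with $0\le\phi\le w$. Theorem \ref{main} states that, for all $w$, $V$ and $\sigma$,
\[
c\,\Psi_w(V,\sigma)\le\Risk(K_w(V))\le C\,\Psi_w(V,\sigma)\log^3(en).
\]
This cannot be obtained by enclosing $K_w(V)$ in an undirected total variation ball, since the best such ball can have a risk larger by a factor of order $\sqrt n$.

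Next, let $\Iso_V$ be the class of isotonic functions from a poset $P$ to $[0,V]$. Let $\kappa(R)$ be the largest number of disjoint non-empty order-convex sets $A_i\subseteq P$ such that
\begin{equation}\label{kappa}
\sum_{i:\,A_i\cap T\neq\emptyset}|A_i|^{-1/2}\le R\qquad\text{for every chain }T\subseteq P.
\end{equation}
Theorem \ref{poset} states that, whenever $V\ge\sigma$,
\[
\Risk(\Iso_V)\asymp\sigma^2\kappa(V/\sigma),
\]
with constants independent of the poset. Under the same condition, Theorem \ref{lse} shows that least squares loses at most a factor $C\log(en)$, and that some posets force this loss.

The paper is arranged as follows. Section \ref{prelim} collects standard facts. Section \ref{flux} explains how divergence-free fields describe the boxes contained in $K_w(V)$. Sections \ref{directed}, \ref{orders} and \ref{least} state the three results. Section \ref{examples} treats grids, bivariate monotone functions, the Boolean cube, and the comparison with undirected graphs, and Section \ref{conclusion} concludes. Appendix \ref{appA} contains the lemmas shared by the two upper bounds. The proofs of the results are in Appendices \ref{appB}, \ref{appC} and \ref{appD}.

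\section{Preliminaries}\label{prelim}

In this section, we fix the notation and recall the known results that we use.

\subsection*{Notation}
Throughout, $n=|P|\ge2$, $L:=\log(en)$, $V,\sigma>0$, and $\infty\cdot0=0$. The norm $\|\cdot\|$ is Euclidean and is not divided by $n$. The letters $c$ and $C$ denote positive universal constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The length of an interval $I$ is $|I|$.

\subsection*{Minimax Risk and Local Entropy}
For a closed convex set $K\subseteq\R^P$, put
\[
\Risk(K):=\inf_{\hat\theta}\sup_{\theta\in K}\E\|\hat\theta(y)-\theta\|^2 .
\]
An \textit{$\epsilon$-packing} is a set contained in a closed ball of radius $\epsilon$ whose points are at mutual distances at least $\epsilon/2$. The \textit{local entropy} $H_K(\epsilon)$ is the logarithm of the largest size of an $\epsilon$-packing in $K$. Contracting toward a point of $K$ shows that $H_K$ is non-increasing. Also, a subset of $K$ lying in a ball of radius $\epsilon$ is covered by at most $e^{H_K(\epsilon)}$ open balls of radius $\epsilon/2$.

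The first part of the next lemma is the hyperrectangle bound of Donoho, Liu and MacGibbon \cite{dlm}. The second goes back to Le Cam and Birg\'e (see \cite{birge,neykov}), and its short proof is recalled in Appendix \ref{appD}.

\begin{Lemma}\label{standard}
Let $K\subseteq\R^P$ be closed and convex.
\begin{enumerate}
\item If $g_1,\dots,g_k$ are orthogonal and $f+\sum_is_ig_i\in K$ for all $s\in[0,1]^k$, then $\Risk(K)\ge c\sum_i\min\{\sigma^2,\|g_i\|^2\}$.
\item If $\epsilon\ge\sigma$ and $H_K(\epsilon)\le\epsilon^2/\sigma^2$, then $\Risk(K)\le C\epsilon^2$.
\end{enumerate}
\end{Lemma}

\subsection*{Partial Orders}
A function $\theta$ on a poset $(P,\preceq)$ is \textit{isotonic} if $u\preceq v$ implies $\theta_u\le\theta_v$. A set is an \textit{upper set} if its indicator is isotonic. A set $A$ is \textit{order-convex} if $u\preceq x\preceq v$ and $u,v\in A$ imply $x\in A$. The \textit{width} of $P$ is the largest size of an antichain. By Dilworth's theorem, $P$ can be partitioned into that many chains. In an \textit{ordinal sum} of posets, every element of a summand is below every element of the later summands.

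\subsection*{Isotonic Least Squares}
The estimator $\hat\theta^{\mathrm{LS}}$ is the projection of $y$ on the cone of all isotonic functions. For every isotonic $h$ and every $\psi:\R\to\R$, applied coordinatewise,
\begin{equation}\label{kkt}
\langle y-\hat\theta^{\mathrm{LS}},h\rangle\le0,\qquad\langle y-\hat\theta^{\mathrm{LS}},\psi(\hat\theta^{\mathrm{LS}})\rangle=0
\end{equation}
(see \cite[Section 1.3]{rwd}). On a chain with $m$ elements, the projection of $\xi$ on the isotonic cone has expected squared norm $\sum_{i\le m}1/i$ (see \cite{almt}).

\section{Relationship Between Circulations and the Directed Variation}\label{flux}

In this section, we describe which perturbations can be applied independently to one signal without leaving $K_w(V)$. The cost of a perturbation depends on the signal, because a signal that rises along an arc leaves room for the perturbation to fall there at no cost. Duality lets us optimize over this signal.

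A \textit{circulation} is a field $\phi:P\times P\to[0,\infty)$ with zero divergence, that is, $\sum_v\phi_{uv}=\sum_v\phi_{vu}$ for every $u$. Let $\mathcal{C}_w$ be the set of circulations with $\phi\le w$. Summation by parts gives $\sum_{u,v}\phi_{uv}(f_u-f_v)=0$ for every $f$, and hence
\begin{equation}\label{symmetry}
\DV_\phi(f)=\DV_\phi(-f).
\end{equation}
Note that $\DV_\phi(\one_A)$ is the flux of $\phi$ out of $A$. A \textit{bump family} $g=(g_1,\dots,g_k)$ consists of non-negative functions with pairwise disjoint supports. We define
\[
\Flux(g):=\sup_{\phi\in\mathcal{C}_w}\sum_i\DV_\phi(g_i),\qquad D_{uv}(g):=\sum_i\bigl(g_i(u)-g_i(v)\bigr)^+ .
\]
Thus, the supremum in (\ref{psi}) is over bump families with $\Flux(g)\le V$.

Writing a weighted variation as a supremum over test fields bounded by the weight is a standard device (see \cite[Section 6]{fs} for a discrete version with probability weights). In the following proposition, minimizing over the signal $f$ is what forces the test field to be divergence-free.

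\begin{Proposition}\label{duality}
For every bump family $g$,
\[
\Flux(g)=\min_{f\in\R^P}\sum_{u,v}w_{uv}\bigl(f_u-f_v+D_{uv}(g)\bigr)^+ .
\]
If $\Flux(g)\le V$ and $f$ is a minimizer, then $f+\sum_is_ig_i\in K_w(V)$ for all $s\in[0,1]^k$.
\end{Proposition}
\begin{proof}
Given in Appendix \ref{appD}.
\end{proof}

\section{Minimax Risk on an Arbitrary Directed Graph}\label{directed}

Proposition \ref{duality} and Lemma \ref{standard} turn each bump family into a lower bound. The following theorem says that these lower bounds are nearly sufficient. It needs no assumption on the weights, the degrees, or the connectivity.

\begin{Theorem}\label{main}
For every $w:P\times P\to[0,\infty]$ and all $V,\sigma>0$,
\[
c\,\Psi_w(V,\sigma)\le\Risk(K_w(V))\le CL^3\,\Psi_w(V,\sigma).
\]
\end{Theorem}
\begin{proof}
Given in Appendix \ref{appB}.
\end{proof}

The upper bound is obtained by building bumps out of a large packing. We draw $\theta$ uniformly from the packing and consider the events $\{\theta_v>t\}$. If most of these events fell into a few tight clusters, then a few bits would identify $\theta$. Hence, there are many separated clusters. Now, two events of almost equal probability that are far from each other are also far from being nested. This allows separated clusters to be raised independently at a small cost in directed variation.

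At the price of one more logarithm, the bumps can be taken constant on their supports. The risk is then described by disjoint sets $A_i$ with heights $a_i$, subject to $\sum_ia_i\DV_\phi(\one_{A_i})\le V$ for all $\phi\in\mathcal{C}_w$.

\begin{Proposition}\label{blocks}
Restricting the supremum in (\ref{psi}) to functions of the form $g_i=a_i\one_{A_i}$ decreases it by a factor of at most $CL$.
\end{Proposition}
\begin{proof}
Given in Appendix \ref{appD}.
\end{proof}

\begin{Remark}\label{star}
The factor $L^3$ cannot be replaced by $o(\sqrt L)$. On the undirected star with unit weights, $w$ is itself a circulation, and $\DV_w(g_i)=\|g_i\|_1$ for every bump that vanishes at the center. Hence, $\Psi_w\le\sigma^2+\sigma V$. However, $K_w(V)$ contains an $\ell_1$ ball of radius $V$ in $n-1$ coordinates, whose minimax risk for $V=\sigma\sqrt n$ is of order $\sigma V\sqrt L$ by \cite{dj}.
\end{Remark}

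\section{An Exact Formula for Partial Orders}\label{orders}

In this section, $P$ is a poset. The logarithm in Remark \ref{star} comes from signals with a few spikes among many possible places. Isotonic classes are closed under pointwise maxima, so spikes that are possible separately are possible together. This suggests that no logarithm is needed, and the following theorem confirms it.

\begin{Theorem}\label{poset}
For every finite poset and all $V\ge\sigma$,
\[
c\,\sigma^2\kappa(V/\sigma)\le\Risk(\Iso_V)\le C\sigma^2\kappa(V/\sigma).
\]
\end{Theorem}
\begin{proof}
Given in Appendix \ref{appC}.
\end{proof}

The proof uses a more rigid version of (\ref{kappa}). A \textit{stack} is a family of disjoint non-empty blocks $A_i\subseteq P$, together with closed intervals $I_i\subseteq[0,V]$ of positive length, such that
\[
i\neq i',\quad u\in A_i,\quad v\in A_{i'},\quad u\preceq v\qquad\Longrightarrow\qquad\max I_i\le\min I_{i'} .
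\]
Let $k(s)$ be the largest number of blocks in a stack with $|I_i|^2|A_i|\ge s^2$ for all $i$. The next lemma is where the condition $V\ge\sigma$ enters.

\begin{Lemma}\label{stacks}
Let $0<s\le\sigma\le V$. Then
\begin{enumerate}
\item $k(\sigma)$ is at least the width of $P$ and at most $\kappa(V/\sigma)$,
\item $k(s)\le5(\sigma/s)k(\sigma)$, and
\item every stack satisfies $\sum_i\min\{s^2,|I_i|^2|A_i|\}\le40\,s\sigma k(\sigma)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Given in Appendix \ref{appC}.
\end{proof}

The main step is a bound on the local entropy at all scales.

\begin{Proposition}\label{entropy}
Let $V\ge\sigma$ and $k=k(\sigma)$. For every $\epsilon>0$,
\[
H_{\Iso_V}(\epsilon)\le C\Bigl(k+\frac{\sigma^2k^2}{\epsilon^2}\Bigr).
\]
Consequently, $\Risk(\Iso_V)\le C\sigma^2k$.
\end{Proposition}
\begin{proof}
Given in Appendix \ref{appC}.
\end{proof}

\section{Optimality of Isotonic Least Squares}\label{least}

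The estimator behind Lemma \ref{standard} searches over a net. In contrast, $\hat\theta^{\mathrm{LS}}$ solves a convex quadratic program and uses neither $V$ nor $\sigma$. The following theorem gives the exact order of its worst loss of efficiency.

\begin{Theorem}\label{lse}
For every finite poset and all $V\ge\sigma$,
\[
\sup_{\theta\in\Iso_V}\E\|\hat\theta^{\mathrm{LS}}-\theta\|^2\le CL\,\Risk(\Iso_V).
\]
Conversely, there are arbitrarily large posets on which, for $V=\sigma$, the left side is at least $cL\,\Risk(\Iso_V)$.
\end{Theorem}
\begin{proof}
Given in Appendix \ref{appD}.
\end{proof}

\section{Some Examples}\label{examples}

In this section, we evaluate the formulas in several cases. For posets, we write $R=V/\sigma$ and assume that $R\ge1$.

\subsection*{Grids}
Let $P=\{1,\dots,N\}^d$ with $d\ge2$. The $dN^{d-1}$ axis-parallel lines are chains. By the Loomis--Whitney inequality, a set $A$ meets at least $d|A|^{1-1/d}\ge d|A|^{1/2}$ of them. Summing (\ref{kappa}) over the lines gives $\kappa(R)\le RN^{d-1}$. Conversely, the singletons in the $\lfloor R\rfloor$ largest level sets of the coordinate sum satisfy (\ref{kappa}), and there are at most $dN$ level sets. Therefore,
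\[
\frac cd\min\{\sigma^2n,\sigma Vn^{1-1/d}\}\le\Risk(\Iso_V)\le C\min\{\sigma^2n,\sigma Vn^{1-1/d}\}.
\]
For $d=2$, this closes the logarithmic gap in \cite{cgs,dz,hwcs}. Also, Theorem \ref{lse} replaces the factor $\log^4n$ in the risk bound of \cite{hwcs} for least squares by $\log n$.

\subsection*{Monotone Functions of Two Variables}
Gao and Wellner \cite{gw} studied the $L^p$ metric entropy of bounded monotone functions on $[0,1]^d$. For $d=p=2$, they proved a lower bound of order $\epsilon^{-2}$ and an upper bound with an additional power of $\log(1/\epsilon)$. The lower bound is the correct one.

\begin{Corollary}\label{gwcor}
For $0<\epsilon\le1$, the coordinatewise non-decreasing functions from $[0,1]^2$ to $[0,1]$ can be covered by $\exp(C\epsilon^{-2})$ balls of radius $\epsilon$ in $L^2([0,1]^2)$.
\end{Corollary}
\begin{proof}
Given in Appendix \ref{appC}.
\end{proof}

\subsection*{The Boolean Cube}
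Let $P=\{0,1\}^d$ and $B=\binom d{\lfloor d/2\rfloor}$. Let $A$ be order-convex of width $a$, and let its longest chain have $h$ elements. Then $A$ contains a subcube of dimension $h-1$, so $h\le a+1$ and $|A|\le ha\le2a^2$. A uniformly random maximal chain meets $A$ with probability at least $a/B$. Averaging (\ref{kappa}) over this chain gives $\kappa(R)\le\sqrt2RB$. The $\lfloor R\rfloor$ middle levels give the matching lower bound. Hence, with constants independent of $d$,
\[
\Risk(\Iso_V)\asymp2^d\min\{\sigma^2,\sigma V/\sqrt d\}.
\]

\subsection*{A Directed Class with No Undirected Substitute}
Take vertices $s,t,x_1,\dots,x_N$, arcs $s\to x_i\to t$ of infinite weight, and an arc $t\to s$ of weight $1$. Let $V=\sigma/\sqrt N$ with $N\ge16$. Estimating every coordinate by the mean of $y$ shows that $\Risk(K_w(V))\le\sigma^2+nV^2\le3\sigma^2$.

Now, suppose that $K_w(V)\subseteq K_{w'}(V')$ with $w'$ symmetric. Put $\theta_s=0$ and $\theta_t=V$, and choose the other coordinates independently and uniformly in $\{0,V\}$. Taking expectations shows that the $w'$-degrees of the $x_i$ sum to at most $4V'/V$. Hence, $K_{w'}(V')$ contains a cube of side $\sigma$ on the $\lfloor\sqrt N/4\rfloor$ vertices $x_i$ of smallest degree. It follows that $\Risk(K_{w'}(V'))\ge c\sigma^2\sqrt N$.

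\section{Conclusion}\label{conclusion}

We reduced the minimax risk under a bound on the directed variation to a deterministic packing problem, on every directed graph and up to a factor $O(\log^3n)$. For partial orders with $V\ge\sigma$, we found the risk up to universal constants and showed that the worst loss of least squares is of order $\log n$. Some questions remain. The best power of the logarithm in Theorem \ref{main} lies between $1/2$ and $3$, and we do not know its value. We also do not know whether the rates in Theorems \ref{main} and \ref{poset} can be attained in polynomial time. Finally, Corollary \ref{gwcor} concerns covering numbers and does not settle the corresponding question for bracketing numbers.

\appendix

\section{Some Results on Packings and Their Threshold Events}\label{appA}

Let $\Theta\subseteq\R^P$ be an $\epsilon$-packing with $H:=\log|\Theta|\ge2$, and put
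\[
\tau:=32\epsilon^2/H,\qquad\delta:=2^{-9}.
\]
Whenever a packing is under discussion, $\P$ and $\E$ refer to a uniformly random $\theta\in\Theta$. Events are subsets of $\Theta$, with the metric $\dist(E,F):=\P(E\triangle F)$. For $j\ge1$, let $\cE_j$ be the set of events with probability in $(2^{-j-1},2^{-j}]$. For $v\in P$, $t\in\R$ and $0<q<1$, define
\[
E_{v,t}:=\{\theta\in\Theta:\theta_v>t\},\qquad Q_v(q):=\min\{t:\P(E_{v,t})\le q\}.
\]
The events of one vertex are nested, so the distance between two of them is the difference of their probabilities.

Let $\mu_v$ be a median of $\theta_v$. The variances of the coordinates sum to at most $\epsilon^2$, and a median is within one standard deviation of the mean. Hence,
\begin{equation}\label{median}
\E\|\theta-\mu\|^2\le2\epsilon^2,\qquad\|\theta-\mu\|\le3\epsilon\quad\text{for all }\theta\in\Theta.
\end{equation}
We define the \textit{mass} of a set $\cS$ of non-empty events by
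\[
\omega(\cS):=\sum_v\int_{\mu_v}^\infty(t-\mu_v)\one\{E_{v,t}\in\cS\}\dt .
\]
The following lemma finds a substantial set of events that contains no heavy cluster.

\begin{Lemma}\label{light}
After possibly replacing $(\Theta,\mu)$ by $(-\Theta,-\mu)$, there are sets $\cU_j\subseteq\cE_j$ such that
\begin{enumerate}
\item $\sum_j2^{-j}\omega(\cU_j)\ge\delta\epsilon^2$, and
\item $\omega(\cS)\le\tau j$ whenever $\cS\subseteq\cU_j$ and $\diam\cS\le\delta2^{-j}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\omega'$ be defined like $\omega$, from the events $\{\theta_v<t\}$ with $t\le\mu_v$ and the weight $\mu_v-t$. Put $\bar\omega=\omega+\omega'$. All events involved have probability at most $1/2$, and
\[
\sum_j2^{-j}\bar\omega(\cE_j)\le2\sum_{E\neq\emptyset}\P(E)\bar\omega(\{E\})=\E\|\theta-\mu\|^2\le2\epsilon^2 .
\]
From each $\cE_j$, repeatedly remove a group of diameter at most $\delta2^{-j}$ and $\bar\omega$-mass greater than $\tau j$, until none is left. Let $\cU_j$ be the remainder. Then (2) holds for both $\omega$ and $\omega'$. It suffices to show that $\sum_j2^{-j}\bar\omega(\cU_j)\ge2\delta\epsilon^2$, so assume the opposite.

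Choose a representative in each removed group. In the identity
\[
\theta_v=\mu_v+\int_{\mu_v}^\infty\one\{\theta_v>t\}\dt-\int_{-\infty}^{\mu_v}\one\{\theta_v<t\}\dt,
\]
replace each removed event by its representative, and every other event by $\emptyset$. This defines a random vector $\tilde\theta$. The indicator of an event in $\cE_j$ has Shannon entropy at most $2^{-j}\log(e2^j)\le2j2^{-j}$, and at most $\bar\omega(\cE_j)/(\tau j)$ groups were removed from $\cE_j$. Thus, the entropy of $\tilde\theta$ is at most $4\epsilon^2/\tau=H/8$.

Every integrable $h:\R\to[-1,1]$ satisfies $(\int|h|)^2\le4\int|t-\mu_v||h(t)|\dt$. Applying this to the error in each coordinate gives
\[
\E\|\tilde\theta-\theta\|^2\le4\sum_j2^{-j}\bigl(\delta\bar\omega(\cE_j)+\bar\omega(\cU_j)\bigr)\le16\delta\epsilon^2=\epsilon^2/32 .
\]
So $\|\tilde\theta-\theta\|<\epsilon/4$ with probability at least $1/2$, and then $\theta$ is the unique point of $\Theta$ nearest to $\tilde\theta$. Fano's inequality yields $H\le H/8+\log2+H/2$, which contradicts $H\ge2$.
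\end{proof}

Next, we extract separated clusters. Part (1) below is the region growing argument (see \cite{lr}), and it is used for Theorem \ref{main}. Part (2) is a Vitali-type selection. It allows light clusters to be closer to each other, and in return it does not depend on the size of the space. It is used for Theorem \ref{poset}.

\begin{Lemma}\label{separate}
Let $\beta$ be a finite measure on a finite metric space $(\mathcal{X},\dist)$.
\begin{enumerate}
\item Suppose that $\mathcal{X}$ is covered by $N$ sets of diameter at most $r$, and $(2\log_2N+1)r\le1$. Then there are sets $S_i$ of diameter at most $1$, at mutual distances greater than $r$, with $\sum_i\beta(S_i)\ge\beta(\mathcal{X})/2$.
\item Suppose that $\beta(S)\le1$ whenever $\diam S\le1$. Then there are sets $S_i$ with $0<\beta(S_i)\le1$ and $\sum_i\beta(S_i)\ge2^{-8}\beta(\mathcal{X})$, such that $\dist(S_i,S_{i'})>\frac14\beta(S_i)^{1/8}$ for all $i\neq i'$.
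\end{enumerate}
\end{Lemma}
\begin{proof}
Discard the points of measure zero. In both parts, we repeat one step on the remaining points until none remains.

(1) Let $B_0$ be the heaviest intersection of a covering set with the remaining points. Let $B_m$ consist of the remaining points within distance $mr$ of $B_0$. Since $\beta(B_m)\le N\beta(B_0)$ for all $m$, some $0\le m\le\log_2N$ satisfies $\beta(B_{m+1})\le2\beta(B_m)$. Select $B_m$, whose diameter is at most $(2m+1)r$, and delete $B_{m+1}$.

(2) Call $S$ \textit{tight} if $\diam S\le\frac12\min\{1,\beta(S)^{1/8}\}$. Singletons are tight, and tight sets have measure at most $1$. Select a heaviest tight set $S$ of remaining points, and delete the set $T$ of remaining points within distance $\frac14\beta(S)^{1/8}$ of $S$. Then $\diam T\le\beta(S)^{1/8}\le1$, so $\beta(T)\le1$. If $\beta(T)>2^8\beta(S)$, then $T$ would be tight and heavier than $S$. Hence, $\beta(T)\le2^8\beta(S)$. The selected sets have non-increasing measures, so the separation holds for both orders of $i$ and $i'$.
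\end{proof}

The last lemma converts mass into squared norm.

\begin{Lemma}\label{convert}
Let $x_v,\ell_v,h_v\ge0$ satisfy $x_v\le\ell_vh_v$, and put $X=\sum_vx_v$ and $Y=\sum_vh_v^2$. Suppose that the support of $x$ is covered by disjoint sets $B$, each with $\sum_{v\in B}x_v\le b$. If $\eta>0$ and $2\eta Y\le X$, then
\[
\sum_B\min\Bigl\{\eta b,\sum_{v\in B}\ell_v^2\Bigr\}\ge\eta X/2 .
\]
\end{Lemma}
\begin{proof}
The vertices with $\ell_v<\eta h_v$ contribute at most $\eta Y\le X/2$ to $X$. Every other vertex has $\ell_v^2\ge\eta x_v$. Thus, the term of $B$ is at least $\eta$ times the sum of $x_v$ over the other vertices in $B$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

Write $\Psi=\Psi_w(V,\sigma)$. The lower bound follows from Proposition \ref{duality} and Lemma \ref{standard}(1). For the upper bound, we prove that every $\epsilon$-packing $\Theta\subseteq K_w(V)$ with $H\ge\max\{2,\epsilon^2/\sigma^2\}$ satisfies
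\begin{equation}\label{goal}
\epsilon^2\le CL^3\Psi .
\end{equation}
This is enough. Indeed, a constant bump shows that $\Psi\ge\sigma^2$, so Lemma \ref{standard}(2) then applies with $\epsilon^2$ equal to a large constant multiple of $L^3\Psi$.

Replacing $\Theta$ by $-\Theta$ corresponds to reversing all arcs, which does not change $\Psi$ by (\ref{symmetry}). So we may use the sets $\cU_j$ of Lemma \ref{light}, with $\tau\le32\sigma^2$.

\subsection*{Clusters and windows}
The total mass of the non-empty events is at most $2n\epsilon^2$. Hence, the indices with $2^{-j}\le\delta/(4n)$ contribute at most $\delta\epsilon^2/2$ to the sum in Lemma \ref{light}(1). We discard them, so that $j\le CL$ from now on.

Give $\cU_j$ the metric $\dist/(\delta2^{-j})$. Since the events of one vertex are nested, the events of positive mass in $\cU_j$ are covered by at most $n/(\delta r)$ sets of diameter at most $r$, for any $r\le1$. Thus, Lemma \ref{separate}(1) applies with $r=c/L$. It gives \textit{clusters} in $\cU_j$ at mutual $\dist$-distances greater than $r\delta2^{-j}$, each of mass at most $\tau j\le C\sigma^2L$. The union $\cG$ of the clusters over all $j$ satisfies
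\begin{equation}\label{Gmass}
\sum_{E\in\cG}\P(E)\omega(\{E\})\ge\delta\epsilon^2/8 .
\end{equation}
Put $m=\lceil3/(r\delta)\rceil\asymp L$. Divide each interval $(2^{-j-1},2^{-j}]$ into $m$ \textit{windows} $W=(q,q+\rho]$, where $\rho=2^{-j-1}/m$. There are at most $CL^2$ windows in total. Clusters with index $j$ are more than $5\rho$ apart.

\subsection*{A reference signal}
Let $t_0$ be smaller than all coordinates of all points of $\Theta$. For $z\in\Theta$, note that $z\in E_{v,t}$ means $t<z_v$. Define
\begin{align*}
X(z)&:=\omega(\{E\in\cG:z\in E\}),\\
\Gamma(z)&:=\sum_{u,v}w_{uv}\int_{t_0}^{z_v}\frac{\P(E_{u,t}\setminus E_{v,t})}{\P(E_{v,t})}\dt,\\
h_{v,j}(z)&:=\sup\{t-\mu_v:\ \mu_v\le t<z_v,\ E_{v,t}\in\cE_j\},
\end{align*}
where $\sup\emptyset=0$, and put $Y_j(z):=\sum_vh_{v,j}(z)^2$. By (\ref{median}), $X(z)\le9\epsilon^2/2$ and $Y_j(z)\le9\epsilon^2$.

Let $z$ be uniformly random. By (\ref{Gmass}), we have $X(z)\ge\delta\epsilon^2/16$ with probability at least $\delta/72$. Next,
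\[
\E\,\Gamma(z)\le\sum_{u,v}w_{uv}\int\P(\theta_v\le t<\theta_u)\dt=\E\,\DV_w(\theta)\le V .
\]
Finally, $h_{v,j}(z)$ is non-zero with probability at most $2^{-j}$, and it is at most $Q_v(2^{-j-1})-\mu_v$. Therefore,
\begin{align*}
\E\sum_jY_j(z)&\le\sum_v\int_{\mu_v}^\infty2(t-\mu_v)\sum_j2^{-j}\one\{\P(E_{v,t})>2^{-j-1}\}\dt\\
&\le4\,\E\|\theta-\mu\|^2\le8\epsilon^2 .
\end{align*}
By Markov's inequality, we can fix $z\in\Theta$ such that
\begin{equation}\label{reference}
X(z)\ge c\epsilon^2,\qquad\Gamma(z)\le CV,\qquad\sum_jY_j(z)\le C\epsilon^2 .
\end{equation}

\subsection*{The bumps of a window}
Fix a window $W=(q,q+\rho]$. From each cluster, keep the events with probability in $W$, and call the non-empty resulting sets $\cS_i$. As in \cite{lot}, we localize by distance functions. Define
\[
\psi_i(E):=\bigl(1-\dist(E,\cS_i)/\rho\bigr)^+,\qquad g_i(v):=\int_{t_0}^{z_v}\psi_i(E_{v,t})\dt .
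\]
If $\psi_i(E)>0$, then $q-\rho<\P(E)<q+2\rho$. So if $\psi_i(E)$ and $\psi_{i'}(F)$ are both positive for nested or equal events $E$ and $F$, then $\dist(\cS_i,\cS_{i'})<5\rho$, and $i=i'$. Hence, the $\psi_i$ have disjoint supports, and $g=(g_i)$ is a bump family.

To bound its flux, put $\lambda(E):=(\P(E)-q+\rho)/\rho$, and let $\Phi$ be $\lambda$ clipped to $[0,3]$. Where $\psi_i(E)>0$, we have $0<\lambda(E)\le2+\dist(E,\cS_i)/\rho=3-\psi_i(E)$. Thus, $\Phi+\psi_i$ equals $\lambda+\psi_i$ clipped to $[0,3]$. Moreover,
\[
(\lambda+\psi_i)(E)-(\lambda+\psi_i)(F)\le\frac{\P(E)-\P(F)+\dist(E,F)}{\rho}=\frac{2\P(E\setminus F)}{\rho},
\]
and the same bound holds for $\lambda(E)-\lambda(F)$. Define
\[
\Xi_W(E,F):=\Bigl(\Phi(E)-\Phi(F)+\sum_i\bigl(\psi_i(E)-\psi_i(F)\bigr)^+\Bigr)^+ .
\]
At most one term of the inner sum is non-zero. Hence, the expression in the outer brackets is the difference of the values at $E$ and $F$ of either $\Phi$ or some $\Phi+\psi_i$. It follows that
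\[
\Xi_W(E,F)\le\min\{3,\,2\P(E\setminus F)/\rho\},
\]
and that $\Xi_W(E,F)=0$ unless $\P(E)>q-\rho$ and $\P(F)<q+2\rho$.

Now, put $f_v:=\int_{t_0}^{z_v}\Phi(E_{v,t})\dt$. We bound $f_u-f_v+D_{uv}(g)$ one level $t$ at a time. A level $t<\min\{z_u,z_v\}$ contributes at most $\Xi_W(E_{u,t},E_{v,t})$. A level with $z_v\le t<z_u$ contributes at most $3$, and one with $z_u\le t<z_v$ contributes at most $0$. Since $\DV_w(z)\le V$, Proposition \ref{duality} gives
\begin{equation}\label{fluxbound}
\Flux(g)\le3V+\Gamma_W,\qquad\Gamma_W:=\sum_{u,v}w_{uv}\int_{t_0}^{z_v}\Xi_W(E_{u,t},E_{v,t})\dt .
\end{equation}

\subsection*{Choosing the window}
Fix events $E$ and $F\neq\emptyset$, and put $p=\P(E\setminus F)$, so that $\P(E)-\P(F)\le p$. For a given $j$, at most $4+p/\rho$ windows have $\Xi_W(E,F)>0$. Together they contribute at most $11p/\rho=22m2^jp$. Further, they exist only if $2^j<2/\P(F)$. Hence, $\sum_W\Xi_W(E,F)\le88mp/\P(F)$, and by (\ref{reference}),
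\[
\sum_W\Gamma_W\le CLV .
\]
Let $X_W$ be the part of $X(z)$ coming from events with probability in $W$. Then $\sum_WX_W\ge c\epsilon^2$. On the other hand, the sum of $\epsilon^2/L^2+Y_j/L+\epsilon^2\Gamma_W/(LV)$ over all windows is at most $C\epsilon^2$, where $j$ is the index of $W$ and $Y_j=Y_j(z)$. So there is a window for which $\alpha:=X_W/\epsilon^2$ satisfies
\[
\alpha\ge c/L^2,\qquad X_W\ge cY_j/L,\qquad\Gamma_W\le C\alpha LV .
\]
Put $\Lambda:=1+\alpha L$. By (\ref{fluxbound}), the bumps of this window have $\Flux(g)\le C\Lambda V$. Also, $X_W\ge\alpha Y_j/9$, so $\eta:=c\Lambda/L$ satisfies $2\eta Y_j\le X_W$ for a small enough $c$.

Let $x_v$ be the contribution of the vertex $v$ to $X_W$. Since $\psi_i=1$ on $\cS_i$, we have $x_v\le h_{v,j}(z)\sum_ig_i(v)$. The sum of $x_v$ over the support of $g_i$ is at most $\omega(\cS_i)\le C\sigma^2L$. Thus, Lemma \ref{convert} gives
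\[
\sum_i\min\{C\Lambda\sigma^2,\|g_i\|^2\}\ge c\Lambda\alpha\epsilon^2/L .
\]
The family $g/(C\Lambda)$ has flux at most $V$. As $\Lambda\ge1$, we conclude that
\[
\Psi\ge\frac c{\Lambda^2}\cdot\frac{\Lambda\alpha\epsilon^2}L=\frac{c\,\alpha\epsilon^2}{L(1+\alpha L)}\ge\frac{c\,\epsilon^2}{L^3}.
\]
This is (\ref{goal}). \qed

\section{Proof of Theorem \ref{poset} and Related Results}\label{appC}

\subsection*{Proof of Lemma \ref{stacks}}
(1) The singletons of an antichain, each with the interval $[0,V]$, form a stack. This gives the first inequality. For the second, replace each block of a stack by its order-convex hull. If a point of the hull of $A_i$ is below or equal to a point of the hull of $A_{i'}$, with $i\neq i'$, then a point of $A_i$ is below a point of $A_{i'}$, so $\max I_i\le\min I_{i'}$. Hence, the hulls are disjoint, and the hulls meeting a chain have non-overlapping intervals. Since $|I_i|\ge\sigma|A_i|^{-1/2}$, the hulls satisfy (\ref{kappa}) with $R=V/\sigma$.

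(2) Put $\Lambda=\sigma/s$ and $h=V/(2\Lambda)$, and take a stack attaining $k(s)$. Each of its intervals of length at most $h$ lies in one of at most $3\Lambda$ intervals $[lh,(l+2)h]$ with $l$ an integer. Stretching such an interval onto $[0,V]$ multiplies lengths by $\Lambda$, so it contains the intervals of at most $k(\sigma)$ blocks. Each longer interval contains one of at most $2\Lambda$ points $lh$ in its interior. Blocks whose intervals share an interior point are mutually incomparable, so they can all be given the interval $[0,V]$. As $V\ge\sigma$, there are at most $k(\sigma)$ of them.

(3) Group the blocks by the least integer $l\ge0$ with $|I_i|^2|A_i|\ge4^{-l}s^2$. By (2), the sum is at most $\sum_{l\ge0}4^{1-l}s^2k(2^{-l}s)\le40s\sigma k(\sigma)$. \qed

\subsection*{Proof of Proposition \ref{entropy}}
Let $\Theta\subseteq\Iso_V$ be an $\epsilon$-packing with $H\ge\max\{2,\epsilon^2/\sigma^2\}$. Put $s=\epsilon/\sqrt H\le\sigma$, so that $\tau=32s^2$. We will show that
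\begin{equation}\label{goal2}
\epsilon^2\le Cs\sigma k .
\end{equation}
This means that $H\le C\sigma^2k^2/\epsilon^2$. For $\epsilon\le\sigma\sqrt k$, the numbers $2$ and $\epsilon^2/\sigma^2$ obey the same bound, so the entropy estimate follows in this range. It follows for larger $\epsilon$ by monotonicity. The risk bound then follows from Lemma \ref{standard}(2) with $\epsilon^2=C\sigma^2k$.

Replacing $\theta$ by $V-\theta$ reverses the order and does not change $k$. So we may use the sets $\cU_j$ of Lemma \ref{light}. Apply Lemma \ref{separate}(2) to each $\cU_j$, with the metric $\dist/(\delta2^{-j})$ and the measure $\beta=\omega/(\tau j)$. Say that a resulting cluster $\cS\subseteq\cU_j$ has \textit{type} $(j,m)$ if $2^{-m-1}<\beta(\cS)\le2^{-m}$, where $m\ge0$. Since $\sum_{j,m}2^{-(j+m)/8}$ converges, the clusters of some type $(j,m)$ have total mass at least $c\epsilon^22^{j}2^{-(j+m)/8}$. We keep only these clusters. Each has mass at most
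\[
b:=32js^22^{-m},
\]
and their mutual $\dist$-distances exceed $\delta2^{-j-m/8}/8$.

Divide $(2^{-j-1},2^{-j}]$ into at most $C2^{m/8}$ windows of equal length $\rho$, so that the clusters are more than $3\rho$ apart. Choose the window $W=(q,q+\rho]$ that carries the most mass, and keep only the events with probability in $W$. Their total mass satisfies
\[
X\ge c\epsilon^22^{7j/8-m/4}.
\]
Put $a_v=Q_v(q+\rho)$, $a'_v=Q_v(q)$ and $\ell_v=a'_v-a_v$. Then $\P(E_{v,t})\in W$ exactly when $a_v\le t<a'_v$. Since $u\preceq v$ implies $E_{u,t}\subseteq E_{v,t}$, both $a$ and $a'$ belong to $\Iso_V$.

Let $x_v$ be the contribution of $v$ to $X$, and put $h_v=a'_v-\mu_v\ge0$. Then $x_v\le\ell_vh_v$. The events of $v$ in the window are within distance $\rho$ of each other, so a vertex with $x_v>0$ contributes to exactly one cluster. Further, $\P(\theta_v\ge a'_v)\ge q\ge2^{-j-1}$, so (\ref{median}) gives $Y:=\sum_vh_v^2\le2^{j+2}\epsilon^2$. Thus, $\eta:=c\,2^{-j/8-m/4}$ satisfies $\eta\le1$ and $2\eta Y\le X$ for a small enough $c$.

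Now, we build three stacks. For each $v$ with $x_v>0$, let $\lambda_v$ be the power of $2$ in $(\ell_v/8,\ell_v/4]$. Let $I_v$ be the closure of the half-open dyadic interval of length $\lambda_v$ that contains $(a_v+a'_v)/2$. Then
\[
I_v\subseteq[a_v+\ell_v/4,\ a'_v-\ell_v/4].
\]
Put two vertices in the same block if they have the same interval and contribute to the same cluster. Divide the blocks into three families according to $\log_2\lambda_v$ modulo $3$. We claim that each family is a stack. Let $u\preceq v$ belong to blocks of one family. There are three cases.
\begin{itemize}
\item If $\lambda_u<\lambda_v$, then $\ell_u<\ell_v/4$, and $\max I_u\le a_u+\ell_u<a_v+\ell_v/4\le\min I_v$.
\item If $\lambda_u>\lambda_v$, then $\ell_v<\ell_u/4$, and $\max I_u\le a'_u-\ell_u/4<a'_v-\ell_v\le\min I_v$.
\item If $\lambda_u=\lambda_v$, then the midpoints are ordered, so either $\max I_u\le\min I_v$ or $I_u=I_v$. In the latter case, take $t\in I_u$. The events $E_{u,t}\subseteq E_{v,t}$ both have probability in $W$, so they are within distance $\rho$. Hence, the clusters of $u$ and $v$ are within distance $3\rho$. They therefore coincide, and $u$ and $v$ are in the same block.
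\end{itemize}
This proves the claim.

A block $A$ with interval $I$ satisfies $\sum_{v\in A}x_v\le b$ and $\sum_{v\in A}\ell_v^2\le64|I|^2|A|$. By Lemma \ref{convert}, and then Lemma \ref{stacks}(3) with $s2^{-m/2}$ in place of $s$,
\[
c\epsilon^22^{3j/4-m/2}\le\frac{\eta X}2\le64j\sum_A\min\{s^22^{-m},|I|^2|A|\}\le Cj\,2^{-m/2}s\sigma k .
\]
The powers of $2^m$ cancel, and $j2^{-3j/4}$ is bounded. This proves (\ref{goal2}). \qed

\subsection*{Proof of Theorem \ref{poset}}
The upper bound follows from Proposition \ref{entropy} and Lemma \ref{stacks}(1). For the lower bound, take sets $A_i$ attaining $\kappa(V/\sigma)$, and give them the heights $a_i=\sigma|A_i|^{-1/2}$. For a chain with top element $v$, add the heights of the sets that it meets, omitting the set containing $v$ if there is one. Let $f_v$ be the maximum of this sum over all such chains.

Let $u\prec v$, and extend an optimal chain for $u$ by $v$. By order-convexity, the original chain meets the set containing $v$ only if $u$ is in that set too. Hence, $f_v\ge f_u$, and $f_v\ge f_u+a_i$ if $u\in A_i$ and $v\notin A_i$. By (\ref{kappa}), we also have $0\le f\le f+\sum_ia_i\one_{A_i}\le V$. Therefore, $f+\sum_is_ia_i\one_{A_i}\in\Iso_V$ whenever all $s_i\in[0,1]$. Lemma \ref{standard}(1) completes the proof. \qed

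\subsection*{Proof of Corollary \ref{gwcor}}
Let $0<r\le1$ and $N=\lceil32r^{-2}\rceil$. Replace a function of the class by its averages on the $N^2$ cells of the regular grid. Along each of the $2N-1$ increasing diagonals, the oscillations on the cells sum to at most $1$. So the $L^2$ error is at most $\sqrt{2/N}\le r/4$.

The averages form an element of $\Iso_1$ on $\{1,\dots,N\}^2$, and an $L^2$ ball of radius $r$ is mapped into a Euclidean ball of radius $Nr$. With $\sigma=V=1$, the computation for grids in Section \ref{examples} gives $k\le\kappa(1)\le N$. Hence, Proposition \ref{entropy} gives $H_{\Iso_1}(Nr/2)\le Cr^{-2}$. Halving the radius twice and adding the discretization error, we see that the part of the class in any $L^2$ ball of radius $r$ is covered by $\exp(Cr^{-2})$ balls of radius $r/2$. Apply this for $r=1,1/2,1/4,\dots$ until the radius is at most $\epsilon$. The exponents form a geometric sum of order $\epsilon^{-2}$. \qed

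\section{Proofs of the Remaining Results}\label{appD}

\subsection*{Proof of Lemma \ref{standard}(2)}
Let $\mathcal{N}$ be a maximal subset of $K$ with mutual distances at least $\epsilon$, and let $\hat\theta$ be a point of $\mathcal{N}$ nearest to $y$. By repeated halving, at most $\exp((j+1)\epsilon^2/\sigma^2)$ points of $\mathcal{N}$ are within distance $2^j\epsilon$ of $\theta$. Take $\theta'\in\mathcal{N}$ with $\|\theta'-\theta\|\le\epsilon$. If $\|z-\theta\|\ge2^{j-1}\epsilon$ and $j\ge2$, then
\[
\P\bigl(\|y-z\|\le\|y-\theta'\|\bigr)\le\exp\Bigl(-\frac{(\|z-\theta\|-\epsilon)^2}{8\sigma^2}\Bigr)\le\exp\Bigl(-\frac{4^j\epsilon^2}{128\sigma^2}\Bigr).
\]
Since $\epsilon\ge\sigma$, a union bound gives
\[
\E\|\hat\theta-\theta\|^2\le4^5\epsilon^2+\epsilon^2\sum_{j\ge6}4^j\exp(j+1-4^j/128)\le C\epsilon^2 . \qed
\]

\subsection*{Proof of Proposition \ref{duality}}
The number $\Flux(g)$ is the value of the linear program that maximizes $\sum\phi_{uv}D_{uv}(g)$ over $\mathcal{C}_w$. This program is feasible, since $0\in\mathcal{C}_w$. With multipliers $f$ for the divergence constraints, its Lagrangian is $\sum\phi_{uv}(f_u-f_v+D_{uv}(g))$. Maximizing over $0\le\phi\le w$ gives the stated expression, so the identity is linear programming duality. For the last claim, $\theta=f+\sum_is_ig_i$ satisfies $\theta_u-\theta_v\le f_u-f_v+D_{uv}(g)$. \qed

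\subsection*{Proof of Proposition \ref{blocks}}
Let $\Flux(g)\le V$ and $S=\sum_i\min\{\sigma^2,\|g_i\|^2\}>0$. Truncating the bumps from above does not increase the flux, and truncating at $\sigma$ does not change $S$. So we may assume that their largest value $G$ satisfies $G^2\le S$. The values below $G/\sqrt{2n}$ contribute at most $S/2$, and the others fall into at most $CL$ dyadic ranges. Hence, some $a>0$ satisfies
\[
\sum_i\min\{\sigma^2,a^2|\{g_i\ge a\}|\}\ge cS/L .
\]
Truncate the bumps at $a$, and take $f$ from Proposition \ref{duality} for the truncated family. Let $\pi(x)=a\lfloor x/a+U\rfloor$, where $U$ is uniform on $[0,1]$. Then $\E(\pi(x)-\pi(x'))^+=(x-x')^+$. Also, $\pi(f+g_i)-\pi(f)=a\one_{A_i}$ for a set $A_i$ with $\{g_i\ge a\}\subseteq A_i\subseteq\{g_i>0\}$.

Put $g'=(a\one_{A_i})_i$. The quantity $\pi(f_u)-\pi(f_v)+D_{uv}(g')$ is the difference of the values at $u$ and $v$ of either $\pi(f)$ or $\pi(f+g_i)$, where $i$ is the only possible index with $g_i(u)>0$. So its positive part has expectation at most $2(f_u-f_v+D_{uv}(g))^+$. By Proposition \ref{duality}, $\Flux(g')\le2V$ for some value of $U$. The family $g'/2$ proves the claim. \qed

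\subsection*{Proof of the Upper Bound in Theorem \ref{lse}}
Write $\hat\theta=\hat\theta^{\mathrm{LS}}$ and $k=k(\sigma)$. Let $\bar\theta$ be $\hat\theta$ clipped to $[0,V]$, and put $z=\hat\theta-\bar\theta$. Both are isotonic, and $\langle z,\bar\theta-\theta\rangle\ge0$ because $0\le\theta\le V$. Thus, (\ref{kkt}) gives
\[
\|z\|^2\le\langle\hat\theta-\theta,z\rangle=\sigma\langle\xi,z\rangle,\qquad\|\bar\theta-\theta\|^2\le\sigma\langle\xi,\bar\theta-\theta\rangle .
\]
Partition $P$ into at most $k$ chains, and let $\Pi$ be the projection on the cone of functions that are isotonic on each of them. The first inequality gives $\|z\|\le\sigma\|\Pi\xi\|$, and hence $\E\|z\|^2\le\sigma^2kL$.

For $\bar\theta$, we use the localization argument of \cite{chatterjee}. Put $t^2=\sigma^2kL$, $T=\{h\in\Iso_V:\|h-\theta\|\le t\}$, and $Z=\sup_{h\in T}\langle\xi,h-\theta\rangle$. By convexity, the second inequality gives $\|\bar\theta-\theta\|\le\max\{t,\sigma Z/t\}$. By Proposition \ref{entropy} and repeated halving, the logarithm of the covering number of $T$ at radius $2^{-i}t$ is at most $C(ik+4^i\sigma^2k^2/t^2)$. Dudley's chaining bound, stopped at $i_0=\lceil\log_2n\rceil$, yields
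\[
\E Z\le C2^{-i_0}t\sqrt n+C\sum_{i=1}^{i_0}2^{-i}t\sqrt{ik+4^i\sigma^2k^2/t^2}\le C(t\sqrt k+\sigma kL).
\]
Since $Z$ is a $t$-Lipschitz function of $\xi$, its variance is at most $t^2$. Therefore,
\[
\E\|\bar\theta-\theta\|^2\le t^2+\sigma^2\E Z^2/t^2\le C\sigma^2kL .
\]
Finally, $\sigma^2k\le C\Risk(\Iso_V)$ by Lemma \ref{stacks}(1) and Theorem \ref{poset}. \qed

\subsection*{Proof of the Lower Bound in Theorem \ref{lse}}
Let $V=\sigma=1$, and let $J$ be a large integer. Put $M=J8^J$ and $F=J4^J$. Let $Q$ consist of mutually incomparable chains, with $4^J2^{-i}$ chains of length $4^i$ for each $1\le i\le J$. Then $|Q|\le2M$. Let $T$ and $T'$ be chains of length $M$. We take $P$ to be the ordinal sum of $2^J$ copies of the sequence $Q,T,T'$. It has $3\cdot2^J$ summands, and $L\asymp J$.

First, we show that $\Risk(\Iso_1)\le C4^J$. Take a stack attaining $k(1)$. At most one block has elements on both sides of the boundary between two consecutive summands. So all but $3\cdot2^J$ blocks lie within one summand. The intervals of the blocks within a summand $S$ span a range of length $b_S$, and $\sum_Sb_S\le1$. For a chain $B$ in $S$, the intervals of these blocks that meet $B$ do not overlap. By H\"older's inequality,
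\[
\sum_{i:\,A_i\subseteq S}\min\{1,|I_i|^2|A_i\cap B|\}\le\min\{b_S^2|B|,\,(b_S^2|B|)^{1/3}\}.
\]
Summing over the chains that make up $S$ bounds the number of blocks in $S$. For a copy of $Q$, the bound is
\[
4^Jb_S\sum_{i=1}^J\min\{b_S2^i,(b_S2^i)^{-1/3}\}\le C4^Jb_S .
\]
All copies of $T$ and $T'$ together contain at most $(2^{J+1}M)^{1/3}\le C4^J$ blocks, again by H\"older's inequality. Hence, $k(1)\le C4^J$, and Proposition \ref{entropy} gives the claim.

Next, on the $l$th copy of $Q,T,T'$, let $\theta=(l-1)2^{-J}$ on $Q\cup T$ and $\theta=l2^{-J}$ on $T'$. Then $\theta\in\Iso_1$. Fix $l$, and put $U=\{\hat\theta^{\mathrm{LS}}>(l-\frac12)2^{-J}\}$. If $T\subseteq U$ or $T'\cap U=\emptyset$, then the squared error on this copy is at least $M4^{-J}/4=J2^J/4$.

Otherwise, $U$ consists of a final segment of $T\cup T'$ and all later copies. Let $S_0=(T\cup T')\setminus U$, and let $G$ be the union of the chains of $Q$ on which $\xi$ has a positive sum. Then $U\cup S_0\cup G$ is an upper set. By (\ref{kkt}), the residuals $y-\hat\theta^{\mathrm{LS}}$ sum to $0$ on $U$, and to at most $0$ on this larger set. Hence,
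\[
\sum_{v\in S_0\cup G}(\hat\theta^{\mathrm{LS}}_v-\theta_v)\ge Z_l:=\sum_{v\in G}\xi_v-\max_{S'}\Bigl|\sum_{v\in S'}\xi_v\Bigr|,
\]
where $S'$ ranges over the initial segments of $T\cup T'$. Since $|S_0\cup G|\le4M$, the squared error on this copy is at least $(Z_l^+)^2/(4M)$.

The first term of $Z_l$ has mean $F/\sqrt{2\pi}$ and variance at most $2M$. The second has second moment at most $8M$, by Doob's inequality. As $M/F^2\to0$, we have $Z_l\ge F/3$ with probability at least $1/2$ for large $J$. On this event, in both cases, the squared error on the copy is at least $F^2/(36M)=J2^J/36$. Summing over $l$ gives
\[
\E\|\hat\theta^{\mathrm{LS}}-\theta\|^2\ge J4^J/72\ge cL\,\Risk(\Iso_1). \qed
\]

\end{document}
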